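# Multinomial Logit Bandit with Few Distinct Assortments

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many different assortments a multinomial logit bandit algorithm must ever offer to achieve near-optimal regret, when returning to an earlier assortment is free. Consider $N$ items, capacity $K$ and a known, sufficiently long horizon $T$. We show that the answer is $(N-K)\ln\min\{K,\log\log T\}\pm O(N)$. In particular, $O(N\log\log\log T)$ assortments suffice, and the triple logarithm cannot be removed. Without knowledge of the horizon, $O(N\log 2K)$ assortments in expectation suffice forever. For fixed $N$ and $K$, the optimal number as $T\to\infty$ is $(N-K)(1+\frac12+\dots+\frac1K)$, up to an additive $O(K)$.

## 1. Introduction

An instance of the multinomial logit (MNL) bandit has $N\ge2$ items and a capacity $K\le N$. Item $i$ has a known reward $r_i\in[0,1]$ and an unknown weight $v_i\in[0,1]$. At step $t$ the seller offers an assortment $S_t\subseteq[N]$ of at most $K$ items. Write $w(S)=1+\sum_{i\in S}v_i$. A customer who sees $S$ buys $i\in S$ with probability $v_i/w(S)$ and buys nothing with probability $1/w(S)$. The expected reward, its optimum and the regret are

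$$R(S)=\frac{\sum_{i\in S}r_iv_i}{w(S)},\qquad \theta^\star=\max_{|S|\le K}R(S),\qquad \mathrm{Reg}_T=\sum_{t=1}^T\big(\theta^\star-R(S_t)\big).$$

We call an algorithm *near-optimal* if its expected regret is $\sqrt{NT}\,\mathrm{polylog}(NT)$ on every instance.

Dong, Li, Zhang and Zhou (2020) studied the number $\Psi_T$ of steps at which the assortment changes. Their near-optimal algorithms make $O(N\log\log T)$ switches when $T$ is known and $O(N\log T)$ when it is not. They proved the first bound tight and the second nearly tight. In their hard instances, however, $K=1$, and the seller merely cycles through the same $N$ displays. Their algorithms, on the other hand, are free to create a new display at every switch.

This difference matters when the main expense is preparation. A shelf plan has to be drawn, or an advertisement approved, only once. We therefore study the **library size**

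$$D_T=|\{S_1,\dots,S_T\}|\le 1+\Psi_T,$$

and ask how many of the switches have to lead to something new.

**Our results.** Let $H_k=\sum_{j\le k}1/j$. We use $\log$ for base 2, and $\lesssim$ hides universal constants. The optimal worst-case expected library size of a near-optimal algorithm is as follows.

| Setting | Bound implied by Dong et al. | Optimal library size |
|---|---|---|
| Known horizon | $O(N\log\log T)$ | $(N-K)\ln\min\{K,\log\log T\}\pm O(N)$ |
| Anytime | $O(N\log T)$ | $(N-K)\ln\min\{K,\frac{\log T}{\log\log T}\}\pm O(N)$ |
| $N,K$ fixed, $T\to\infty$ | grows with $T$ | $(N-K)H_K\pm O(K)$ |

The upper bounds hold for every $K$, and our algorithms retain the switching guarantees of Dong et al. The lower bounds in the first two rows match for large $T\ge N^2$, provided that $K\le2^{\sqrt{\log T}}$ in the first row and $K\le\mathrm{polylog}\,T$ in the second. Theorems 7 and 9 give lower bounds for general parameters.

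We also determine what a smaller library costs. For long known horizons, regret $T^\gamma\sqrt{NT}$ takes $(N-K)\ln\min\{K,\log(1/\gamma)\}\pm O(N)$ assortments. Thus for $K\le N/2$, the excess exponent $\gamma$ falls doubly exponentially in the number of assortments per item, until that number reaches about $\ln K$.

**Technical contributions.** Suppose all but $J$ shelf slots have been assigned. Testing the remaining items takes about $N/J$ assortments. Rejecting an item spoils only one or two of them, whereas accepting an item spoils nearly all of them. This is the source of the harmonic sum.

When $J$ is large, an arbitrary cover of the remaining items is too crude for the MNL model, since each item changes how often the others are observed. We instead compute a single *fractional* assortment that is an optimal design. We then write it, up to $\ell_1$ error $h$, as an average of only $O(N/h)$ assortments.

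For the lower bound, the difficulty is that one assortment might serve several values of $J$. We plant good items at widely separated scales and leave an empty scale before each. The algorithm must search each empty scale completely before it can detect the next planted item.

**Related work.** Agrawal et al. (2019) obtained regret $\tilde O(\sqrt{NT})$, and Chen and Wang (2018) proved an $\Omega(\sqrt{NT})$ lower bound for $K\le N/4$. Zhang et al. (2022) limit switches in the presence of inventory. Ahmadnejadsaein, Bennouna and El Housni (2026) limit the number of distinct experimental assortments. Their experiments are fixed in advance, have no capacity constraint, and are judged by the final decision. We know of no earlier study of $D_T$ under cumulative regret.

We borrow several tools:

- The known-horizon accuracy schedule and the multi-scale style of lower bound come from batched and switch-limited bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019; Simchi-Levi and Xu, 2019).
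- Accept–reject rules appear in Bubeck et al. (2013). MNL elimination algorithms appear in Yang (2021) and Karpov and Zhang (2022).
- Our design argument follows Kiefer and Wolfowitz (1960), in the coordinates of Charnes and Cooper (1962). See Lee and Oh (2026) for MNL designs with features.
- We split a fractional assortment by the wrap-around rule of McNaughton (1959).

## 2. Warm-up: Covering the undecided items with harmonically many assortments

Add $K$ *dummy* items with $v_i=r_i=0$, and put $n=N+K$. A $K$-subset of $[n]$ stands for the assortment formed by its real items.

Our algorithms work in phases. They keep a set $A$ of accepted items and a set $C$ of undecided items, initially $A=\emptyset$ and $C=[n]$. Let $J=K-|A|$. Between phases, some items of $C$ are accepted (moved to $A$) and some are rejected (deleted). We call this evolution *legal* if $1\le J\le|C|$ always holds, no dummy is accepted, and the dummies are rejected all at once or not at all.

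> **Algorithm 1: Cover.** Let $c=|C\cap[N]|$. Maintain $\lfloor c/J\rfloor$ disjoint $J$-subsets of $C\cap[N]$, called *full blocks*. If $J\nmid c$ or $c=0$, also maintain a *padded block*: a $J$-subset of $C$ containing the remaining real items of $C$.
>
> 1. On the first call, and whenever $J$ has changed, build all blocks afresh.
> 2. Otherwise, if $C$ has changed, keep the full blocks that lost no item. Form the missing full blocks from the other real items of $C$, and choose a new padded block if one is required.
> 3. Return the *menu* consisting of the sets $A\cup B$, where $B$ ranges over the blocks.

**Lemma 1.** *Suppose Cover is called in at most $L$ consecutive phases of a legal evolution. Then its menus contain at most $(N-K)H_{\min\{K,L+4\}}+8K$ distinct sets.*

*Proof.* A *stretch* is a maximal sequence of calls with the same $J$. There are at most $\min\{K,L\}$ stretches, and their values of $J$ are distinct.

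Consider a stretch that starts with $c=c_0$ and in which $d$ real items are rejected between calls. It starts with at most $(c_0-J)_+/J+2$ blocks. At most $d$ full blocks are destroyed, and the number of full blocks drops by at least $\lfloor d/J\rfloor$. So at most $d-\lfloor d/J\rfloor$ further full blocks are created.

A further padded block is created only when $c$ drops to a non-multiple of $J$, with at most two exceptions in the whole evolution: when the dummies are rejected, and when $c$ reaches $0$. At most $d-\lfloor d/J\rfloor$ of any $d$ consecutive integers are non-multiples of $J$. Apart from the exceptions, the stretch therefore uses at most

$$\frac{(c_0-J)_+}{J}+2\Big(1-\frac1J\Big)d+4$$

sets.

Take $N-K$ tokens, and let each rejection of a real item spend one while any remain. The quantity $c-J$ equals $N-K$ minus the number of real rejections so far. Hence $(c_0-J)_+$ tokens are unspent at the start of the stretch. Charge each of them $1/J$, and charge a further $2(1-1/J)$ to each token spent within the stretch.

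We have $2(1-1/J)\le H_{\min\{J-1,4\}}$ for every $J\ge1$, because $H_4>2$ and the cases $J\le4$ can be checked directly. A token's total charge is thus at most a sum of reciprocals of at most $L+4$ distinct integers in $[K]$. This is at most $H_{\min\{K,L+4\}}$.

At most $K$ real rejections find no token, and each costs at most $2$. The uncharged total is at most $2K+4K+2\le8K$. ∎

## 3. Achieving $O(N\log\log\log T)$ distinct assortments with known horizons

We first describe a deterministic routine that sees customers only through queries. Section 4 uses the same routine. Lemmas 2–4 are proved in Appendix A.

**Queries.** A *query* consists of assortments $S^1,\dots,S^M$, numbers $\tau_1,\dots,\tau_M>0$, and a declared exposure $e_i>0$ for each real item that occurs in it. Its *size* is $\sum_m\tau_m$, and its *cost* is $\sum_m\tau_m(\theta^\star-R(S^m))$. It is *sound* if

$$e_i\le\sum_{m:\,i\in S^m}\frac{\tau_m}{w(S^m)}\quad\text{for all these items}.$$

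An *answer* gives an estimate $\hat v_i\in[0,1]$ for each of these items. It is *accurate* if $|\sqrt{\hat v_i}-\sqrt{v_i}|\le1/\sqrt{e_i}$ for all of them. It is *sharp* if this holds with $1/(3\sqrt{e_i})$ on the right.

A *survey* at confidence $\Lambda\ge1$ offers each $S^m$ for $\lceil288\Lambda\tau_m\rceil$ consecutive steps. Let $X_i$ count the purchases of $i$, and let $Y_i$ count the no-purchases while $i$ is on offer. Following Agrawal et al. (2019), we estimate by their ratio: $\hat v_i=\min\{1,X_i/Y_i\}$, with $\hat v_i=1$ if $Y_i=0$. A survey, complete or not, incurs regret at most $288\Lambda\cdot\text{cost}+M$.

**Lemma 2.** *A survey of a sound query gives a sharp answer with probability at least $1-4Ne^{-\Lambda}$.*

**Fractional assortments.** Identify sets with their indicator vectors. Let $\mathcal X=\{x\in[0,1]^n:\sum_ix_i=K\}$, which is the convex hull of the $K$-subsets. For $x\in\mathcal X$, put $w(x)=1+v\cdot x$ and $R(x)=\sum_ir_iv_ix_i/w(x)$. With $g_i=v_i(r_i-\theta^\star)$, the function

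$$\Delta(x)=w(x)\big(\theta^\star-R(x)\big)=\theta^\star-g\cdot x\tag{1}$$

is affine, and hence nonnegative on $\mathcal X$. Fix an optimal $K$-subset $x^\star$. By (1), it maximizes $g\cdot x$.

We need a known vector $u\in[0,1]^n$, zero on dummies, such that $\bar w(x)=1+u\cdot x$ satisfies

$$w(x)\le\bar w(x)\le\kappa\,w(x)\qquad\text{for all }x\in\mathcal X.\tag{2}$$

The *uncalibrated* choice $u_i=1$ for $i\in[N]$ gives $\kappa=K+1$. The *calibrated* choice is given by the next lemma.

**Lemma 3.** *There is a deterministic procedure that outputs $u$ after queries with at most $4N$ assortments in total and total size at most $400N\log(2K)$. Each query is sound if the earlier answers are accurate. If all answers are accurate, then (2) holds with $\kappa=4$.*

**Menus.** Let $F(A,C)$ be the set of $x\in\mathcal X$ that equal $1$ on $A$ and $0$ outside $A\cup C$. The routine keeps a nonempty polytope $P\subseteq F(A,C)$ of plausible fractional assortments. Put $W=\min_{x\in P}\bar w(x)\ge1$ and $I=(A\cup C)\cap[N]$.

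**Lemma 4.** *For any $h\ge1$ there is a menu of $M\le4N$ sets in $F(A,C)$ that covers $I$ and whose average $y$ has the following properties.*

*(a) $\sum_{i\in I}x_i/y_i\le8N\bar w(x)/W$ for every $x\in P$.*

*(b) $\|y-z\|_1\le2h$ for some $z\in P$ with $\bar w(z)\le2W$.*

*If $J\le h$, the menu returned by Cover qualifies. If $J>h$, a qualifying menu with $M\le5N/h$ can be constructed from $A,C,P,u$.*

> **Algorithm 2: Core.** The parameters are $1=\delta_0\ge\delta_1\ge\cdots>0$ and $1\le h_1\le h_2\le\cdots$. All ties are broken deterministically.
>
> Obtain $u$ and $\kappa$. Set $A=\emptyset$, $C=[n]$ and $P=\mathcal X$. In phase $\ell=1,2,\dots$:
>
> 1. Take the menu $S^1,\dots,S^M$ of Lemma 4 for $h=h_\ell$, using Cover if $J\le h_\ell$.
> 2. Let $s=72\kappa N/(W\delta_\ell^2)$. Query the menu with $\tau_m=s\bar w(S^m)/M$ and $e_i=sy_i$. Receive $\hat v$, and set $\hat v_i=0$ for $i\notin I$.
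> 3. Let $\hat R$ be $R$ computed with $\hat v$. Put $\hat\theta=\max_P\hat R$ and $\hat g_i=\hat v_i(r_i-\hat\theta)$. Let $\hat\mu$ be the $J$-th largest of $(\hat g_i)_{i\in C}$.
> 4. Accept $i\in C$ if $\hat g_i>\hat\mu+4W\delta_\ell$. Reject it if $\hat g_i<\hat\mu-4W\delta_\ell$.
> 5. Replace $P$ by $\{x\in P\cap F(A,C):\hat R(x)\ge\hat\theta-2\delta_\ell\}$, or by $F(A,C)$ if that set is empty.

The constraint in Step 5 is linear after clearing its denominator, so $P$ remains a polytope.

The evolution is legal whatever the answers are. Step 4 accepts at most $J-1$ items and rejects none of the top $J$. The $K$ dummies share the value $\hat g_i=0$, so they are treated alike and cannot be accepted.

Since $J$ never increases and $h_\ell$ never decreases, the calls to Cover occur in consecutive phases. By Lemmas 1, 3 and 4, an execution of Core through phase $L$ queries at most

$$(N-K)H_{\min\{K,L+4\}}+8K+4N+5N\sum_{\ell\le L:\ h_\ell<K}\frac1{h_\ell}\tag{3}$$

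distinct assortments. The term $4N$ is absent without calibration.

Our fixed-horizon algorithm, **FH-Reuse**, has an integer parameter $L$. It runs the calibrated Core and answers each query by a survey, stopping at time $T$. It uses

$$\Lambda=\ln(4NT^2),\quad h_\ell=L,\quad \delta_\ell=a^{-(1-2^{-\ell})},\quad\text{where } a=\max\Big\{1,\frac{LT}{N\Lambda}\Big\}^{1/(2-2^{1-L})}.$$

**Theorem 5.** *Let $T\ge\max\{N,4\}$ and $1\le L\le\lceil\log\log T\rceil$. FH-Reuse always satisfies $\Psi_T\le4N(L+1)$ and*

$$D_T\le(N-K)\ln\min\{K,L\}+O(N).$$

*Its regret satisfies*

$$\mathbb E[\mathrm{Reg}_T]\lesssim L^{5/2}\,T^{2^{-L}}\sqrt{NT\log T}+N\log^2T.$$

For $L=\lceil\log\log T\rceil$ we have $T^{2^{-L}}\le2$. Since also $\mathrm{Reg}_T\le T$, the algorithm is then near-optimal. The proof rests on the following lemma.

**Lemma 6.** *The query of phase $\ell$ always has size at least $36\kappa N/(h_\ell\delta_\ell^2)$. If all earlier answers are accurate, then it is sound and has cost at most $1440\,\kappa^2h_\ell N\delta_{\ell-1}/\delta_\ell^2$.*

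*Proof.* Write $h=h_\ell$ and $\delta=\delta_\ell$. The coordinates of $y-z$ sum to zero, so Lemma 4(b) gives $W\le\bar w(z)\le\bar w(y)+h\le2h\bar w(y)$. The size equals $s\bar w(y)$, which proves the first claim.

Now assume that the earlier answers are accurate. Then (2) holds, and soundness follows from $\bar w\ge w$. We show by induction that at the start of phase $\ell$:

1. $x^\star\in P$;
2. $R(x)\ge\theta^\star-4\delta_{\ell-1}$ for all $x\in P$;
3. $|g_i-g_j|\le12W\delta_{\ell-1}$ for all $i,j\in C$.

These are immediate for $\ell=1$. Suppose they hold in phase $\ell$ and that its answer is accurate. Then

$$|\hat v_i-v_i|\le2\sqrt{v_i/e_i}+1/e_i\qquad(i\in I).\tag{4}$$

*Rewards.* Fix $x\in P$. By Lemma 4(a) and (2),

$$B:=\sum_{i\in I}\frac{x_i}{e_iw(x)}\le\frac{8\kappa N}{sW}=\frac{\delta^2}9.$$

We have the identity $\hat R(x)-R(x)=\sum_ix_i(\hat v_i-v_i)(r_i-\hat R(x))/w(x)$. Using (4), Cauchy–Schwarz and $v\cdot x\le w(x)$, we get

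$$|\hat R(x)-R(x)|\le2\sqrt B+B\le\delta.$$

Since $x^\star\in P$ and $R\le\theta^\star$ on $\mathcal X$, it follows that $|\hat\theta-\theta^\star|\le\delta$. So $x^\star$ satisfies $\hat R\ge\hat\theta-2\delta$, and every point of $P$ satisfying this inequality has $R\ge\theta^\star-4\delta$.

*Items.* For $i\in I$ we have $y_i\ge1/(4N)$, so $1/e_i\le W\delta^2/(18\kappa)$. By (4), $|\hat v_i-v_i|\le W\delta$. Hence $|\hat g_i-g_i|\le2W\delta$ on $C$.

Let $\mu$ be the $J$-th largest of $(g_i)_{i\in C}$. Then $|\hat\mu-\mu|\le2W\delta$. Accepted items therefore have $g_i>\mu$, and rejected items have $g_i<\mu$. Because $x^\star\in F(A,C)$ maximizes $g\cdot x$, it contains the former and omits the latter. Any two items that stay in $C$ have $|g_i-g_j|\le12W\delta$.

Thus the set in Step 5 contains $x^\star$. It lies in the old $P$, so $W$ does not decrease. This completes the induction.

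*Cost.* The vector $y-z$ is supported on $C$ and sums to zero. Properties 2 and 3 and Lemma 4(b) give

$$\Delta(y)\le\Delta(z)+12hW\delta_{\ell-1}\le(8+12h)W\delta_{\ell-1}\le20hW\delta_{\ell-1}.$$

Since $\Delta$ is nonnegative and affine, the cost is

$$\frac sM\sum_m\frac{\bar w(S^m)}{w(S^m)}\Delta(S^m)\le\kappa s\Delta(y)\le1440\,\kappa^2hN\delta_{\ell-1}/\delta^2.\qquad∎$$

We now prove Theorem 5.

**Upper bounding the library size.** We have $\delta_L^{-2}\ge LT/(N\Lambda)$. By Lemma 6, the survey of phase $L$ would take at least $T$ steps, so no later phase begins. The bound on $D_T$ follows from (3), because $\sum_{\ell\le L}1/h_\ell=1$ and $H_{\min\{K,L+4\}}\le\ln\min\{K,L\}+O(1)$. The calibration and each phase contribute at most $4N$ switches.

**Upper bounding the expected regret.** At most $T$ surveys are completed. By Lemmas 3 and 6, the first inaccurate answer, if there is one, responds to a sound query. By Lemma 2, all answers are therefore accurate with probability at least $1-1/T$.

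Since $\delta_{\ell-1}/\delta_\ell^2=a$, the regret on this event is $\lesssim N\Lambda\log(2K)+L^2N\Lambda a$. The exponent in the definition of $a$ is at most $\frac12+2^{-L}$, so

$$a\le1+2\,T^{2^{-L}}\sqrt{LT/(N\Lambda)}.$$

Each of $\Lambda$, $L^2$ and $\log(2K)$ is $O(\log T)$, and Theorem 5 follows. ∎

**The lower bound.** The next theorem is proved in Appendix B. It applies to randomized algorithms with no limit on switches.

**Theorem 7.** *Let $1\le k\le K$, $0<\eta\le1$, $\lambda\ge1$ and $Q=\lceil128\lambda^3(K/\eta)^5\rceil$. Suppose $T\ge NQ^{4^k}$. If an algorithm has $\mathbb E[\mathrm{Reg}_T]\le\lambda\sqrt{NT}$ on every instance, then on some instance*

$$\mathbb E[D_T]\ge(N-K-3\eta N)\,H_k.$$

With $\eta=1/(12K)$, the bound is at least $(N-K)H_k-N/4$. We draw two consequences.

First, let $\lambda=\mathrm{polylog}\,T$, $T\ge N^2$ and $K\le2^{\sqrt{\log T}}$. Then $\log Q=O(\sqrt{\log T})$, so $k=\min\{K,\lfloor\frac15\log\log T\rfloor\}$ is admissible for large $T$. This matches Theorem 5 up to an additive $O(N)$. If moreover $\log\log T\le K\le N/2$, the optimal library size is $\Theta(N\log\log\log T)$.

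Second, fix $N$, $K$ and $0<\gamma\le1/16$, and let $\lambda=T^\gamma$ with $T$ large. Then $k=\min\{K,\lfloor\log_4\frac1{4\gamma}\rfloor\}$ is admissible. Theorem 5 achieves this regret with $L=\lceil\log(1/\gamma)\rceil+1$. Together they give the trade-off stated in the introduction.

## 4. An anytime algorithm with a bounded library

An anytime algorithm must be able to undo a wrong rejection. Restarting achieves this, but could build a new library each time. We restart while reusing old answers whenever new data confirm them.

> **Algorithm 3: AT-Reuse.** Keep a *notebook* of answers, initially empty. Run $j=1,2,\dots$ lasts $T_j=(2N)^{2^j}$ steps. It starts Core from the beginning, with $\delta_\ell=2^{-\ell}(\ell!)^{-1/4}$. On the $q$-th query of the run:
>
> 1. Obtain a fresh answer $\hat v$ from a survey at confidence $\Lambda_j=\ln(4NT_j^3)$.
> 2. If the notebook has a $q$-th entry $\tilde v$, and $|\sqrt{\tilde v_i}-\sqrt{\hat v_i}|>2/(3\sqrt{e_i})$ for some queried item, erase this entry and all later ones.
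> 3. If there is now no $q$-th entry, write $\hat v$ there. Pass the $q$-th entry to Core.

Because Core is deterministic, an existing $q$-th entry always refers to the query currently posed.

**Theorem 8.** *For all $T\ge4$, both of the following versions of AT-Reuse satisfy $\Psi_T\lesssim N\log T$.*

*(a) With calibration and $h_\ell=\ell^{4/3}$, we have $\mathbb E[\mathrm{Reg}_T]\lesssim\sqrt{NT}\log^3(NT)$ and*

$$\mathbb E[D_T]\le(N-K)\ln\min\Big\{K,\frac{\log T}{\log\log T}\Big\}+O(N).$$

*(b) Without calibration and with $h_\ell=K$, we have $\mathbb E[\mathrm{Reg}_T]\lesssim K^3\sqrt{NT}\log(NT)$ and*

$$\mathbb E[D_T]\le(N-K)H_K+O(K).$$

Call a run *good* if all its fresh answers are sharp. When a fresh answer is sharp, the entry passed to Core is accurate, by the triangle inequality. So as long as the fresh answers of a run are sharp, its next query is sound. By Lemma 2, run $j$ is good with probability at least $1-T_j^{-2}$, whatever the notebook holds at its start.

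Suppose a run begins phase $\ell\ge2$ within its first $t$ steps. Applying the size bound of Lemma 6 to phase $\ell-1$ gives

$$4^{\ell-1}\sqrt{(\ell-1)!}=\delta_{\ell-1}^{-2}\le\frac{h_{\ell-1}\,t}{\kappa N\Lambda_j}.\tag{5}$$

In both versions $h_{\ell-1}\le4^{\ell-1}N$, so $(\ell-1)!\le t^2$.

Let $t_j$ be the number of steps of run $j$ up to time $T$, and consider the runs with $t_j\ge1$. They satisfy

$$\Lambda_j\lesssim\log(NT),\qquad\sum_j\sqrt{t_j}\lesssim\sqrt T,\qquad\sum_j\log(2t_j)\lesssim\log T.$$

Run $j$ begins $O(\log(2t_j))$ phases by time $T$, which proves the switching bound.

**Upper bounding the library size.** Each run makes at most one erasure. An erasure in a good run removes an entry that is not sharp, and such an entry was written by a bad run. Run $j$ writes at most $T_j$ entries. Hence the expected number of erasures over all time is at most

$$\sum_j(1+T_j)\,T_j^{-2}\le N^{-2}.$$

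Between erasures the notebook only grows, so all queries posed belong to a single execution of Core. By (3), any execution uses $O(N^2)$ assortments. The executions after the first thus contribute $O(1)$ in expectation.

By (5), the first execution begins only $O(\log T/\log\log T)$ phases up to time $T$. Now apply (3). In version (a), the sum $\sum_\ell\ell^{-4/3}$ converges. In version (b), the last two terms of (3) are absent.

**Upper bounding the expected regret.** Bad runs contribute at most $\sum_j1/T_j\le1$ in expectation. Consider a good run $j$, and let $\ell$ be the last phase that it begins by time $T$, or $\ell=1$ if it begins none. We have $\delta_{m-1}/\delta_m^2=4\sqrt m/\delta_{m-1}$, and $1/\delta_m$ at least doubles with each phase. Lemmas 3 and 6 and inequality (5) bound the regret of the run by a constant times

$$N\Lambda_j\big(\log(2K)+\kappa^2h_\ell\sqrt\ell\big)+(\kappa h_\ell)^{3/2}\sqrt{\ell Nt_j\Lambda_j}.$$

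The regret is also at most $t_j$, so the first summand, call it $X$, may be replaced by $\min\{t_j,X\}\le\sqrt{t_jX}$. The result is $O(\sqrt{Nt_j}\log^3(NT))$ in version (a) and $O(K^3\sqrt{Nt_j}\log(NT))$ in version (b). Summing over $j$ proves Theorem 8. ∎

**The lower bound.** The following theorem is also proved in Appendix B.

**Theorem 9.** *Let $k,\eta,\lambda,Q$ be as in Theorem 7, and suppose $T\ge NQ^{2k}$. If an algorithm has $\mathbb E[\mathrm{Reg}_t]\le\lambda\sqrt{Nt}$ for every $t\le T$ and every instance, then on some instance $\mathbb E[D_T]\ge(N-K-3\eta N)H_k$.*

Suppose $\lambda$ and $K$ are polylogarithmic in $T$, and $T\ge N^2$ is large. With $\eta=1/(12K)$ we have $\log Q=O(\log\log T)$. This matches Theorem 8(a) up to an additive $O(N)$, with a constant depending on the polylogarithmic exponents.

Now fix $N$ and $K$, and take $k=K$ and $\eta=1/(3NK)$. Theorems 7 and 9 show that worst-case regret $T^{1/2+o(1)}$ forces

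$$\mathbb E[D_T]\ge(N-K)H_K-1$$

on some instance once $T$ is large, whether or not the horizon is known. Theorem 8(b) matches this up to an additive $O(K)$. For example, the optimal library has $\frac32N\pm O(1)$ assortments for $K=2$, and $\frac{11}6N\pm O(1)$ for $K=3$.

## 5. Conclusion

A near-optimal seller must keep switching, but needs only about $\ln K$ different assortments per item over all time. A known horizon lowers this to about $\ln\log\log T$ when that is smaller. Two questions remain. Our finite-horizon bounds do not match when the capacity is very large relative to the horizon, for instance when $K=T^{\Omega(1)}$. Also, Lemma 1 relies on the shelf slots being interchangeable, and we do not determine the library size under other assortment constraints.

# Appendix

## A. Omitted proofs for Section 3

### A.1 Proof of Lemma 2

Put $b=\sqrt{2\Lambda}$. Let $Z$ be a sum of independent Bernoulli variables with mean $\zeta$. By the Chernoff and Bernstein inequalities, with probability at least $1-2e^{-\Lambda}$,

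$$\zeta-\sqrt{2\zeta\Lambda}\le Z\le\zeta+\sqrt{2\zeta\Lambda}+2\Lambda/3.$$

This implies $|\sqrt Z-\sqrt\zeta|\le b$.

Fix a queried item $i$. If $e_i\le1/9$, the required inequality is trivial. Otherwise, soundness gives $\zeta:=\mathbb EY_i\ge288\Lambda e_i\ge16b^2$. Also $\mathbb EX_i=v_i\zeta$. Apply the bound above to $X_i$ and to $Y_i$. With probability at least $1-4e^{-\Lambda}$, we get $\sqrt{Y_i}\ge\sqrt\zeta/2$ and

$$\Big|\sqrt{X_i/Y_i}-\sqrt{v_i}\Big|=\frac{|\sqrt{X_i}-\sqrt{v_iY_i}|}{\sqrt{Y_i}}\le\frac{4b}{\sqrt\zeta}\le\frac1{3\sqrt{e_i}}.$$

Clipping at $1$ cannot increase the error. A union bound over the items finishes the proof. ∎

### A.2 Proof of Lemma 3

Let $U_0=[N]$. For $j=0,\dots,\lfloor\log K\rfloor$, split $U_j$ into at most $\lceil N/2^j\rceil\le2N/2^j$ sets of size at most $2^j$. Query these sets with $\tau_m=200\cdot2^j$ and $e_i=100\cdot2^j$, skipping the query if $U_j$ is empty. Then put

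$$U_{j+1}=\{i\in U_j:\sqrt{\hat v_i}\le0.6\cdot2^{-j/2}\}.$$

Finally, set $u_i=2^{-j}$ for the largest $j$ with $i\in U_j$. The bounds on the number of assortments and on the total size follow by summing over $j$.

Assume inductively that $v_i\le2^{-j}$ on $U_j$. Then every queried set has $w\le2$, so the query is sound. An accurate answer estimates $\sqrt{v_i}$ to within $0.1\cdot2^{-j/2}$. Hence $v_i\le0.49\cdot2^{-j}\le2^{-j-1}$ on $U_{j+1}$, and $v_i\ge2^{-j}/4$ on $U_j\setminus U_{j+1}$.

Items that pass every round have $u_i\le1/K$. So $v_i\le u_i\le4v_i+1/K$ for all $i$. Therefore $w(x)\le\bar w(x)\le2+4v\cdot x\le4w(x)$. ∎

### A.3 Proof of Lemma 4

**The case $J\le h$.** Cover returns $M\le2N/J$ sets that cover $I$. Thus $y_i\ge1/M$ on $I$ and $y_i=1$ on $A$. It follows that $\sum_{i\in I}x_i/y_i\le|A|+JM\le3N$. This gives (a), since $\bar w(x)\ge W$.

For (b), let $z$ minimize $\bar w$ on $P$. Any two points of $F(A,C)$ are within $\ell_1$ distance $2J\le2h$.

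**The case $J>h$.** Let $E$ be the set of coordinates that do not vanish identically on $P$. The set $\{(1,x)/\bar w(x):x\in P\}$, with coordinates $q_0,q_1,\dots,q_n$, is compact and convex. Maximize

$$n\ln q_0+\sum_{i\in E}\ln q_i$$

over this set. The maximum is finite, and we write the maximizer as $(1,z)/\bar w(z)$ with $z\in P$. First-order optimality gives, for every $x\in P$,

$$\frac{\bar w(z)}{\bar w(x)}\Big(n+\sum_{i\in E}\frac{x_i}{z_i}\Big)\le n+|E|\le2n.$$

Consequently,

$$\bar w(z)\le2W\qquad\text{and}\qquad\sum_{i\in E}\frac{x_i}{z_i}\le\frac{4N\bar w(x)}W.\tag{6}$$

Let $M=\lceil2n/h\rceil$. Then $M\le4N$, and $M\le5N/h$ because $h<N$. Put $\xi=n/(JM)\le h/(2J)\le1/2$. For $i\in C$, start with

$$a_i=\lfloor(1-\xi)Mz_i\rfloor+1\in\{1,\dots,M\}.$$

These integers sum to at most $(1-\xi)MJ+n=MJ$. Since $|C|\ge J$, we can raise them, keeping each at most $M$, until their sum is exactly $MJ$.

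List each $i\in C$ consecutively $a_i$ times, and deal the list cyclically into $M$ blocks. Each block receives $J$ distinct items. Adding $A$ to each block gives the menu.

The menu covers $A\cup C$, and its average satisfies $y\ge(1-\xi)z\ge z/2$. So (a) follows from (6). Finally, $\|y-z\|_1=2\sum_{i\in C}(z_i-y_i)_+\le2\xi J\le h$, which with (6) gives (b). ∎

## B. Lower bound proofs

Both lower bounds follow from a more general statement.

**Theorem 10.** *Let $1\le k\le K$ and $0<\eta\le1$. Let $t_0,\dots,t_k$ be integers in $[N,T]$, put $\tau_j=t_j/N$, and let $\rho_j\ge\sqrt{\tau_j}$. Suppose that*

$$\tau_j^2\ge128(K/\eta)^5\rho_j^3\sqrt{\tau_{j-1}}\qquad(1\le j\le k).\tag{7}$$

*If an algorithm has $\mathbb E[\mathrm{Reg}_{t_j}]\le N\rho_j$ for $1\le j\le k$ on every instance, then on some instance $\mathbb E[D_T]\ge(N-K-3\eta N)H_k$.*

*Proof of Theorem 7.* Let $d_j=Q^{4^{k-j}-1}$, so that $d_{j-1}=Q^3d_j^4$. Take $t_j=\lceil T/d_j\rceil\in[N,T]$ and $\rho_j=\lambda\sqrt\tau$, where $\tau=T/N$. The regret hypothesis holds because regret is nondecreasing in time. The right side of (7) is at most

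$$Q\tau^{3/2}\sqrt{2\tau/d_{j-1}}\le\tau^2/d_j^2\le\tau_j^2.\qquad∎$$

*Proof of Theorem 9.* Take $t_j=NQ^{2j}$ and $\rho_j=\lambda\sqrt{\tau_j}$. Then (7) reduces to $Q\ge128(K/\eta)^5\lambda^3$. ∎

*Proof of Theorem 10.* We use instances with $r_i=1$ and $v_i=(1+\beta_i)/(2K)$. The vector of *boosts* $\beta\in[0,1]^N$ has at most $K$ nonzero entries. We need two facts about these instances.

First, every assortment has total weight $V\le1$, and $V/(1+V)$ has slope at least $1/4$ on $[0,1]$. An optimal assortment has $K$ items, including all boosted ones. Hence

$$\theta^\star-R(S)\ge\frac{\beta_i}{8K}\qquad\text{whenever }i\notin S.\tag{8}$$

Second, let $p$ and $p'$ be the choice distributions on $S$ under boosts $\beta$ and $\beta'$. Put $\phi(a,b)=a\ln(a/b)-a+b$, so that $0\le\phi(a,b)\le(a-b)^2/b$. Direct expansion gives

$$\sum_{i\in S}\phi(v_i,v_i')=w(S)\,\mathrm{KL}(p\|p')+\phi\big(w(S),w'(S)\big).$$

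Therefore

$$\mathrm{KL}(p\|p')\le\sum_{i\in S}\frac{(\beta_i-\beta_i')^2}{2K}.\tag{9}$$

**The construction.** Set

$$\varepsilon_j=\frac{\eta}{K\sqrt{\tau_j}},\qquad\alpha_j=\frac{8K\rho_j}{\eta\tau_j}.$$

Condition (7) and $\rho_j^2\ge\tau_j$ imply that $\tau_j\ge\tau_{j-1}$ and $\alpha_j\le1$. In particular, $1\ge\varepsilon_0\ge\dots\ge\varepsilon_k$.

Let $A_1=[K-k]$, and give its items boost $\varepsilon_0$. Draw a uniformly random sequence of distinct items $i_1,\dots,i_k$ outside $A_1$. Give $i_j$ boost $\varepsilon_j$, and let $A_{j+1}=A_j\cup\{i_j\}$. Let $\nu_j$ be the instance in which only the items of $A_j$ receive their boosts. The hard instance is $\nu=\nu_{k+1}$.

Fix $j\le k$ and condition on $i_1,\dots,i_{j-1}$. Put $J=K-|A_j|=k-j+1$. The number of items outside $A_j$ is $N'=N-K+J\ge N/K$. For $i\notin A_j$, let $\sigma_i$ be the first time at which the offered assortment contains $A_j\cup\{i\}$.

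**Step 1: Under $\nu_j$, almost every item is offered together with $A_j$.** Let $\nu_j^i$ be $\nu_j$ with an additional boost $\alpha_j$ on item $i$.

Suppose $\sigma_i>t_j$ under $\nu_j^i$. Then each of the first $t_j$ assortments omits an item whose boost is at least $\min\{\alpha_j,\varepsilon_{j-1}\}$. This minimum equals $\alpha_j$, because $\rho_j^2\ge\tau_j$ and (7) give

$$\alpha_j\le\frac{8K\rho_j^3}{\eta\tau_j^2}\le\frac{(\eta/K)^4}{16\sqrt{\tau_{j-1}}}\le\varepsilon_{j-1}.$$

By (8) and the regret hypothesis,

$$\Pr_{\nu_j^i}[\sigma_i>t_j]\le\frac{8KN\rho_j}{t_j\alpha_j}=\eta.$$

Let $b_i$ count the steps $t\le t_j$ with $i\in S_t$ and $A_j\not\subseteq S_t$. Each assortment has at most $K$ items, so (8) gives

$$\sum_{i\notin A_j}\mathbb E_{\nu_j}b_i\le\frac{8K^2N\rho_j}{\varepsilon_{j-1}}.$$

Stop the interaction at time $\min\{\sigma_i,t_j\}$, after the assortment is chosen and before the customer responds. The stopped history determines whether $\sigma_i>t_j$. It contains at most $b_i$ responses to assortments that include $i$.

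By the chain rule and (9), the KL divergence between the laws of this history under $\nu_j$ and $\nu_j^i$ is at most $\alpha_j^2\,\mathbb E_{\nu_j}b_i/(2K)$. The average of this quantity over the $N'$ items is at most

$$\frac{4K^2\rho_j\alpha_j^2}{\varepsilon_{j-1}}=\frac{256K^5\rho_j^3\sqrt{\tau_{j-1}}}{\eta^3\tau_j^2}\le2\eta^2.$$

Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and Jensen's inequality now yield

$$\sum_{i\notin A_j}\Pr_{\nu_j}[\sigma_i\le t_j]\ge(1-2\eta)N'.$$

**Step 2: Most of these assortments omit $i_j$.** Define

$$Z_j=\big|\{i\notin A_j:\ \sigma_i\le t_j\text{ and }i_j\notin S_{\sigma_i}\}\big|.$$

Under $\nu_j$, the item $i_j$ is uniform outside $A_j$ and independent of the interaction. Each $S_{\sigma_i}$ has at most $J$ items outside $A_j$. Averaging over $i_j$, we obtain

$$\mathbb E_{\nu_j}Z_j\ge(1-2\eta)N'\Big(1-\frac J{N'}\Big)=(1-2\eta)(N-K).$$

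**Step 3: The same holds under $\nu$.** Each of $i_j,\dots,i_k$ is uniform outside $A_j$. Under $\nu_j$, each is therefore offered at most $Kt_j/N'\le K^2\tau_j$ times in expectation by time $t_j$. Their boosts in $\nu$ are at most $\varepsilon_j$.

By (9), the KL divergence between the first $t_j$ steps under $\nu_j$ and under $\nu$, averaged over $i_j,\dots,i_k$, is at most

$$k\cdot K^2\tau_j\cdot\frac{\varepsilon_j^2}{2K}\le\frac{\eta^2}2.$$

The average total variation distance is thus at most $\eta$. Given the planted items, $Z_j$ is a function of the first $t_j$ steps with values in $[0,N]$. Averaging over all planted items gives

$$\mathbb E_\nu Z_j\ge(1-2\eta)(N-K)-\eta N\ge N-K-3\eta N.$$

**Step 4: Counting.** Say that an assortment has *level $j$* if it contains $A_j$ but not $i_j$. No assortment has two levels, because $i_j\in A_{j'}$ for $j'>j$.

Every item counted by $Z_j$ lies in a level-$j$ assortment offered by time $T$. Such an assortment contains at most $k-j+1$ items outside $A_j$. Hence

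$$D_T\ge\sum_{j=1}^k\frac{Z_j}{k-j+1}.$$

Taking expectations gives $\mathbb E_\nu D_T\ge(N-K-3\eta N)H_k$ on average over $i_1,\dots,i_k$. Some fixed choice of these items attains at least this average. ∎
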